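# How Many Rounds Does Black-Box Cost in Stochastic Compositional Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In black-box vertical federated learning (VFL), a learner controls a large inner model but can only evaluate the outer losses, which act on $d$-dimensional embeddings. Existing guarantees for this kind of stochastic compositional optimization (SCO) concern particular algorithms, so they do not show what black-box access must cost. This paper determines that cost for convex Lipschitz losses and arbitrary convex model classes. After $T$ rounds of parallel value queries, the minimax optimization error is
$$\tilde\Theta\big(\min\{T^{-1/2},\ d^{1/2}T^{-3/2},\ dT^{-2}\}\big),$$
uniformly in the sample size and the number of parameters. When arbitrary messages replace value queries, it is $\tilde\Theta(\min\{T^{-1},dT^{-2}\})$. These statements hold for quasi-polynomial budgets per round and $d$ at least polylogarithmic. Polynomial budgets approach the same exponents arbitrarily closely. Thus the price of black-box access peaks at a factor $d^{1/4}$ when $T\approx\sqrt d$ and disappears when $T\gtrsim d$. The upper bound is information-theoretic, and rests on a new bound for how much the posterior mean of a minimizer can move.

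## 1 Introduction

SCO minimizes objectives of the form $f(g(w))$ from samples [2]. In VFL, a client computes an embedding $g_z(w)\in\mathbb R^d$ and a server holds the loss $f_z$, which gives
$$\min_{w\in\mathcal W}\ F(w)=\mathbb E_z\,f_z(g_z(w)).$$
In VFL-CZOFO [3], the client differentiates its own model and receives only loss values from the server. Every exchange takes a round of communication.

Chen, Chen and Gu [1] asked how such black-box access affects learning guarantees. Building on the stability analysis of [4], they bounded the excess risk of several zeroth-order methods under smoothness and a Polyak–Łojasiewicz condition. Comparing upper bounds, however, cannot separate the cost of the oracle from the cost of the algorithm. Optimal first-order SCO methods [5] and saddle-point methods for VFL [6] use stronger access to the loss.

For nonsmooth convex losses, a server that solves proximal problems gives error $O(1/T)$ [7]. Function values give $O(T^{-1/2})$ by two-point estimates [8], and $O(d^{1/4}/T)$ by randomized smoothing [9]. For a single function on $\mathbb R^d$, Bubeck et al. [11] obtained $\tilde O(d^{1/2}T^{-3/2})$. Improving on [10], they also showed that $T^{-1/2}$ is optimal for $T\lesssim\sqrt d$. Applied to $n$ coupled losses, their upper bound becomes $(nd)^{1/2}T^{-3/2}$. Dong et al. [12] exploit low-dimensional components, but count queries rather than rounds. To our knowledge, the optimal rate uniform in $n$ was unknown for all $T\gg\sqrt d$.

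The contributions are as follows.

- *The optimal black-box rate.* We prove matching bounds in all three regimes. The central one is $\sqrt d\le T\le d$, where the rate is $d^{1/2}T^{-3/2}$.
- *The price of black-box access.* We also determine the optimal rate of general protocols. The ratio of the two rates is $\max\{1,\min\{\sqrt T,\sqrt{d/T}\}\}$, up to logarithms.
- *An application to VFL.* Norm-bounded linear or kernel embeddings reach excess risk $O(\sqrt{d/n})$ in $\tilde O(n^{1/3})$ black-box rounds.

## 2 Preliminaries

Given a sample $S=\{z_1,\dots,z_n\}$, write $f_i=f_{z_i}$ and $\mathcal K=\{(g_{z_1}(w),\dots,g_{z_n}(w)):w\in\mathcal W\}$. Empirical risk minimization becomes
$$\min_{x\in\mathcal K}\ F_S(x)=\frac1n\sum_{i=1}^nf_i(x_i).$$

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz.

**Assumption 2.** The set $\mathcal K$ is nonempty, compact and convex, and $\|x_i\|\le1$ for all $x\in\mathcal K$ and all $i$.

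**Remark 1.** Assumption 2 covers bounded linear and kernel models, and the closed convex hull of any bounded class of networks. We assume no smoothness and no bound on the number of parameters.

**Definition 1.** The client knows $\mathcal K$ and the server knows $f_1,\dots,f_n$. After $T$ rounds, the client outputs $\hat x\in\mathcal K$. Shared randomness is allowed, and local computation is unrestricted.

- In a *black-box* round, the client chooses at most $b$ points for each $i$ and receives the values of $f_i$ there.
- In a *white-box* round, the client sends any message and the server replies, using at most $nb$ bits in total.

For each model, the minimax error is
$$\mathrm{Err}(T,d,b)=\sup_n\ \inf_{\rm algorithms}\ \sup_{\mathcal K,f}\ \mathbb E\big[F_S(\hat x)-\min_{\mathcal K}F_S\big].$$

Throughout, $P=3dT$ and $\ell=\log(bP)$. The letters $c,C$ denote positive absolute constants.

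## 3 Main Results

Table 1 compares our results with earlier ones. The proofs are in Appendices C and D.

**Table 1.** Error after $T$ rounds, with logarithms omitted.

| Result | Access | Error |
|---|---|---|
| Two-point estimates [8] | values | $O(T^{-1/2})$ |
| Randomized smoothing of each loss [9] | values | $O(d^{1/4}T^{-1})$ |
| Parallel acceleration on $F_S$ [11] | gradients | $O((nd)^{1/2}T^{-3/2})$ |
| Lower bound [11] | gradients | $\Omega(T^{-1/2})$ for $T\lesssim\sqrt d$ |
| Nesterov smoothing [7] | proximal | $O(T^{-1})$ |
| **Corollary 1** | white-box | $\Theta(\min\{T^{-1},dT^{-2}\})$ |
| **Corollary 1** | values | $\Theta(\min\{T^{-1/2},d^{1/2}T^{-3/2},dT^{-2}\})$ |

### 3.1 Guarantees for General Protocols

We begin with the benchmark against which black-box access is measured.

**Theorem 1.** *(a) If $b\ge Cd\log P$, then $\mathrm{Err}_{\rm wb}\le C/T$.*

*(b) If $d\ge C\ell$, then both $\mathrm{Err}_{\rm wb}$ and $\mathrm{Err}_{\rm bb}$ are at least $c\min\{T^{-1},(d/\ell)T^{-2}\}$.*

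### 3.2 Guarantees for Black-box SCO

When the embedding dimension exceeds the number of rounds, value queries are strictly weaker.

**Theorem 2.** *If $d\ge CT\ell$, then $\mathrm{Err}_{\rm bb}\ge c\min\{T^{-1/2},(d/\ell)^{1/2}T^{-3/2}\}$.*

The main theorem matches both lower bounds.

**Theorem 3.** *Let $1\le k\le\log P$ be an integer and let $b\ge P^{Ck}$. Then*
$$\mathrm{Err}_{\rm bb}\le C\,(P^{1/k}\log P)^C\,\min\{T^{-1/2},\ d^{1/2}T^{-3/2},\ dT^{-2}\}.$$
*The same bound holds for $\mathrm{Err}_{\rm wb}$.*

Taking $k=\lfloor\log P\rfloor$ and combining the three theorems gives the following.

**Corollary 1.** *For suitable absolute constants $C,C'$, let $b=\lceil P^{C\log P}\rceil$ and $d\ge C'\log^2P$. Up to powers of $\log P$, the minimax errors are:*

| | $T\le\sqrt d$ | $\sqrt d\le T\le d$ | $T\ge d$ |
|---|---|---|---|
| Black-box | $T^{-1/2}$ | $d^{1/2}T^{-3/2}$ | $dT^{-2}$ |
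| White-box | $T^{-1}$ | $T^{-1}$ | $dT^{-2}$ |

**Remark 2.** Accuracy $\epsilon$ therefore takes $\tilde\Theta(\min\{\epsilon^{-2},d^{1/3}\epsilon^{-2/3},\sqrt{d/\epsilon}\})$ black-box rounds. The middle rate was conjectured in [11] to be optimal for a single function. Our hard instance has about $T^2\ell/d$ coupled losses, so it does not decide that conjecture.

**Remark 3.** A large constant $k$ gives a polynomial budget and loses an arbitrarily small power of $P$. Some lower bound on $d$ is necessary, since $(C/\epsilon)^d$ queries learn each loss to accuracy $\epsilon$ in one round.

## 4 Applications

Consider VFL with one feature holder and one label holder, and an i.i.d. sample. With independent uniform sign vectors $\varepsilon_i\in\{\pm1\}^d$, define
$$\mathfrak R_n=\mathbb E\sup_w\frac1n\sum_i\langle\varepsilon_i,g_{z_i}(w)\rangle.$$

**Corollary 2.** *Under Assumptions 1 and 2, a $T$-round black-box learner with $b=\lceil P^{C\log P}\rceil$ achieves*
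$$\mathbb EF(\hat w)-\inf F\le2\sqrt2\,\mathfrak R_n+\tilde O\big(\min\{T^{-1/2},d^{1/2}T^{-3/2},dT^{-2}\}\big).$$
*If $g_z(W)=W\phi(z)$ with $\|W\|_F\le1$ and $\|\phi(z)\|\le1$, the excess risk is $O(\sqrt{d/n})$ after $\tilde O(\min\{n^{1/3},(dn)^{1/4}\})$ rounds.*

**Remark 4.** Our lower bounds range over all convex model classes. They do not assert optimality for this particular linear class.

## 5 Conclusions

We have determined how black-box access to convex outer losses changes the optimal number of rounds. Up to logarithms, it is free exactly when $d\lesssim1/\epsilon$, and it squares the number of rounds when $d\gtrsim\epsilon^{-4}$. Theorem 3 uses the minimax theorem and does not provide efficient local computation. An efficient algorithm, polylogarithmic tightness with polynomial budgets, and the case of several separate feature holders remain open.

## A Notations

For a Gaussian $\nu=\mathcal N(x,\Omega)$, write $\nu f=\int f\,\mathrm d\nu$, and let $\nabla^j\nu f$ be its $j$th derivative in $x$. Matrix and tensor norms are Hilbert–Schmidt unless marked "op". We write $\|h\|_{\Omega^{-1}}^2=h^\top\Omega^{-1}h$. Square brackets around martingales denote quadratic variation or covariation.

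## B Lemmas

**Lemma 1.** *Let $f$ be convex and 1-Lipschitz, and let $\nu=\mathcal N(x,\Omega)$ with $\Omega\succeq a^2I$.*

*(a) $\|\nabla^{j+1}\nu f\|\le a^{-j}\sqrt{j!}$.*

*(b) If $\nu'=\mathcal N(x+h,\Omega+E)$, then*
$$\|\nabla\nu'f-\nabla\nu f\|\le C\min\{1,\|h\|_{\Omega^{-1}}+\|\Omega^{-1/2}E\Omega^{-1/2}\|\}.$$

*(c) $\mathcal N(x,\Omega+hh^\top)f-\nu f\le C\|h\|\min\{1,\|h\|_{\Omega^{-1}}\}$.*

*(d) Suppose $0\preceq D\preceq4\Omega$, $\operatorname{tr}D\le1$, $q\ge2$, $a\ge e^{-q}$ and $0\le16q\lambda\sqrt d\le1$. Then*
$$\mathcal N(x,\Omega+\lambda D)f-\nu f\le C\lambda\big(\operatorname{tr}(D\nabla^2\nu f)+e^{-q}\big).$$

*Proof.* For (a), write $\nu$ as a mixture of Gaussians with covariance $a^2I$, and apply Parseval's identity to the Hermite expansion of $\nabla f$. In (b), the left side is at most twice the total variation distance, so Pinsker's inequality applies. For (c), integrate (b) from $x$ to $x+\zeta h$ and average over $\zeta\sim\mathcal N(0,1)$. The linear term has mean zero.

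For (d), put $\psi(v)=\operatorname{tr}(D\nabla^2\mathcal N(v,\Omega/2)f)\in[0,2e^q]$ and $\gamma_u=\mathcal N(x,\Omega/2+uD)$. The left side equals $\frac12\int_0^\lambda\gamma_u\psi\,\mathrm du$. The eigenvalues $a_l$ of $2u\Omega^{-1}D$ lie in $[0,8\lambda]$, so
$$\|\mathrm d\gamma_u/\mathrm d\gamma_0\|_q^q=\prod_l(1+a_l)^{(1-q)/2}(1-(q-1)a_l)^{-1/2}\le e^{q^2\sum a_l^2}\le e.$$
Hölder's inequality gives $\gamma_u\psi\le C(\gamma_0\psi)^{1-1/q}\le C(\gamma_0\psi+e^{-q})$. ∎

**Lemma 2.** *If $0\prec B_0\preceq\dots\preceq B_T$, then $\sum_t\operatorname{tr}(I-B_t^{-1}B_{t-1})\le\log\det(B_0^{-1}B_T)$. When $B_t=B_{t-1}+hh^\top$, the $t$th term is at least $\frac12\min\{1,\|h\|^2_{B_{t-1}^{-1}}\}$.*

*Proof.* Apply $1-u\le-\log u$ to eigenvalues. The second claim follows from the Sherman–Morrison formula. ∎

**Lemma 3.** *There are $c_1,\dots,c_k\in[-2,2]$ such that $\Pi(0)=\sum_lc_l\Pi(\rho l^2)$ for every $\rho>0$ and every polynomial $\Pi$ of degree less than $k$.*

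*Proof.* Lagrange interpolation gives $c_l=2(-1)^{l-1}(k!)^2/((k-l)!(k+l)!)$. ∎

**Lemma 4** ([13, Corollary 1.3]). *Alice holds $\alpha:[N]\to[N]$ and Bob holds $\beta:[N]\to[N]$. Set $b_0=1$, $a_t=\alpha(b_{t-1})$ and $b_t=\beta(a_t)$. A randomized protocol with at most $2H-1$ messages, Alice speaking first, needs $\Omega(N/H)$ bits to compute the parity of $b_H$ with error at most $1/3$.*

## C Proofs for General Protocols

**Proof of Theorem 1.** (a) Replace each $f_i$ by its Moreau envelope with parameter $1/T$. This is $T$-smooth and within $1/(2T)$ of $f_i$. Accelerated projected gradient descent in the norm $(n^{-1}\sum\|x_i\|^2)^{1/2}$ then has error $O(1/T)$. Gradient errors of order $1/T$ are harmless [14], so $O(\log P)$ bits per coordinate suffice.

(b) We reduce from Lemma 4 with $H=T+1$ and $N=(bP)^{C_1}$, for a large integer $C_1$.

*Construction.* Choose unit vectors $c_1,\dots,c_N\in\mathbb R^r$ with $r=O(\ell)$ and pairwise inner products at most $1/2$. Divide $\mathbb R^d$ into $s=\lfloor d/(2r+1)\rfloor\ge1$ slots. Put $G=\lceil320H/s\rceil$, $q=Gs$ and $J=\lceil6q\log N\rceil$. By Chernoff's bound, there are maps $h_1,\dots,h_J:[N]\to[q]$ such that any two distinct arguments collide under at most a $2/q$ fraction of them.

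For each $(t,j)\in[H]\times[J]$, create $G$ samples and number their slots by $[q]$. Thus $n=HJG$. For any sequence $(b_1,\dots,b_H)\in[N]^H$, set $a_t=\alpha(b_{t-1})$. Embed the sequence by putting $(1,c_{a_t},c_{b_t})/\sqrt3$ in slot $h_j(a_t)$ of group $(t,j)$, and zero elsewhere. Let $\mathcal K$ be the convex hull of these embeddings. It depends only on $\alpha$.

Every sample has the same loss. It is the maximum of zero and, over all slots $(y,u,v)$ and all $a\in[N]$, the linear functions
$$\Lambda_a(y,u,v)=\tfrac16\big[(y-\langle c_{\beta(a)},v\rangle)-4(y-\langle c_a,u\rangle)\big].$$
This loss is 1-Lipschitz and depends only on $\beta$. It vanishes on the true pointer sequence $(a_t^*,b_t^*)$, so $\min F_S=0$.

*Decoding.* Write the output as a mixture of sequences. Let $p_t$ be the mass with $b_t\ne b_t^*$, so $p_0=0$. The mass with $a_t=a_t^*$ and $b_t\ne b_t^*$ is at least $p_t-p_{t-1}$.

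Evaluate $\Lambda_{a_t^*}$ on slot $h_j(a_t^*)$. Apart from the factor $1/(6\sqrt3)$, this mass contributes at least $1/2$ per unit. Colliding mass with $a_t\ne a_t^*$ contributes at least $-8$ per unit. Averaging over $j$ and summing over $t$ gives
$$F_S(\hat x)\ge\frac{p_H-32H/q}{12\sqrt3\,HG}\ge\frac{p_H-0.1}{12\sqrt3\,HG}.$$
The client can draw a sequence from the mixture and announce the parity of its last entry. This takes $2T+1$ messages and at most $nbT+1$ bits, which is below the bound in Lemma 4 for large $C_1$. Hence $\mathbb Ep_H>1/3$ on some input. The error on that input is at least $c/(HG)$, as claimed.

*Value queries.* The loss is a maximum over part of a fixed list of $U=sN^2+1$ linear functions. Counting faces of a hyperplane arrangement shows that points of $\mathbb R^d$ induce at most $U^{2d}$ weak orderings of this list. To simulate an exact query, the client sends the ordering and the server names its largest function. This costs $O(d\log U)$ bits, so the same argument applies. ∎

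## D Proofs for Black-box SCO

### D.1 Proof of Theorem 2

*Construction.* Set
$$m=\min\{T,\lfloor d/(CT\ell)\rfloor\},\qquad n=\lceil(T+1)/m\rceil,\qquad h=\frac1{2\sqrt m},\qquad\gamma=\frac1{8\sqrt{Tm}}.$$
Then $T<nm\le2T$. Let $w=(w_1,\dots,w_n)$ have blocks in $\mathbb R^{\lfloor d/2\rfloor}$ of norm at most $1/2$. The embeddings are $x_i=(w_{i-1},w_i)$, with $w_0=0$. Let $E_i$ be the space of these two blocks.

Independently for each $i$, choose a uniformly random orthonormal family $(v_t)_{(i-1)m<t\le im}$ in block $i$. Put $u_t(x)=\langle v_t,x\rangle$ and $u_0\equiv h$. For $x\in E_i$ and $s=(i-1)m$, define
$$U_i(x)=\max\{\langle y,x\rangle:\ y\in E_i,\ \|y\|\le1,\ |\langle y,v_t\rangle|\le\gamma\text{ for all }t\},$$
$$f_i(x)=\tfrac14\max_{0\le j\le m}\{u_s(x)-u_{s+j}(x)+2\gamma(m-j)U_i(x)\}.$$
These losses are convex, and they are 1-Lipschitz because $\gamma m\le1$. At $w^*=h\sum_tv_t$, we have $U_i\le2mh\gamma$. Therefore
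$$4\min F_S\le4\gamma^2m^2h=\frac{mh}{16T}.\tag{1}$$

*One direction per round.* In round $r$, let $x^\perp$ be the component of a query orthogonal to $v_1,\dots,v_{r-1}$. Call the query good if $|u_t(x)|\le\gamma\|x^\perp\|$ for all $t\ge r$.

Let $U_i^r$ keep only the constraints with $t<r$. Then $U_i^r(x)\ge\|x^\perp\|$, and some maximizer has $y^\perp$ equal to a multiple of $x^\perp$. For a good query, this maximizer satisfies the omitted constraints. So $U_i(x)=U_i^r(x)$.

If $j\ge1$ and $s+j>r$, term $j-1$ in $f_i$ exceeds term $j$ by at least $2\gamma U_i(x)-2\gamma\|x^\perp\|\ge0$. Delete all such terms $j$ and replace $U_i$ by $U_i^r$. The resulting function $f_i^r$ depends only on $v_1,\dots,v_r$, and agrees with $f_i$ on good queries.

Now answer round $r$ with $f_i^r$. Its queries depend only on $v_1,\dots,v_{r-1}$ and the algorithm's randomness. By concentration on the sphere, each required inequality fails with probability at most $2e^{-cd\gamma^2}$. The same bound holds for $|\langle v_{nm},\hat w_n\rangle|\le\gamma$ at the output. Since $d\gamma^2\ge C\ell/64$, all these inequalities hold together with probability at least $1/2$.

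On this event the run agrees with the true run. Taking $j=m$ in every loss and telescoping gives
$$4F_S(\hat x)\ge\frac{h-\gamma}{n}\ge\frac{mh}{4T}.$$
With (1), the expected error is at least $c\sqrt m/T$. ∎

### D.2 Proof of Theorem 3

Fix a large absolute constant $A$, and put $K=A\log P$ and $\lambda=K/T$. We may assume $P$ is large.

A quantity is *negligible*, written $\eta$, if its $L^2$ norm is at most $P^{C-A}$ with $C$ independent of $A$. Multiplying by $P^C$, or summing $P^C$ such terms, preserves this property. The symbol $\lesssim$ hides negligible terms and factors $(P^{1/k}\log P)^{C_A}$.

It suffices to use $O(T\log P)$ rounds, because rescaling $T$ with $P$ held fixed costs only logarithms. If $16K\lambda\sqrt d>1$, the $O(T^{-1/2})$ error of projected subgradient descent with batched two-point estimates [8] already suffices. So assume $16K\lambda\sqrt d\le1$.

**Step 1: reduction to a prior.** Fix $\mathcal K$. By querying the origin, assume $f_i(0)=0$. Round queries and answers to finite grids, so that the reported value at $v$ has error at most $\delta(1+\|v\|^2)$ with $\delta=P^{-C_Ak}$. For $\|v\|>1/\delta$, report zero. Round the output to a fine finite net of $\mathcal K$. Each query now takes $P^C$ bits, so the white-box claim will follow.

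There are finitely many deterministic algorithms of this form. By the minimax theorem, it suffices to bound the expected error under every finitely supported prior on $(f_1,\dots,f_n)$. Fix such a prior, and a minimizer $x^*$ for each instance.

We interpolate the information between rounds. Encode the answer to round $r$ as a basis vector $e$. Using a private Brownian motion $W$, reveal $ue+W_u$ for $0\le u<\infty$, with time changed to $[r-1,r)$. This gives a filtration $\mathcal F_t$ in which the posterior is continuous, and $\mathcal F_r$ contains the first $r$ answers. Put
$$\hat f_t=\mathbb E[f\mid\mathcal F_t],\qquad m_t=\mathbb E[x^*\mid\mathcal F_t]\in\mathcal K.$$
All constructions below run in parallel for every sample. We omit the index $i$, and $\mathbf E$ includes an average over it.

To *probe* a Gaussian $\nu$ is to query $P^{C_Ak}$ independent points from it. Every probed Gaussian will have mean, covariance and inverse covariance bounded by $P^C$. Gaussian integration by parts gives one-sample estimators of $\nabla^j\nu f$, for $j\le3k+2$, with second moments at most $P^{Ck}$. The posterior mean minimizes squared error. So at any time $t$ after the probe,
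$$\nabla^j\nu(f-\hat f_t)\ \text{ is negligible for }0\le j\le3k+2.\tag{2}$$

**Step 2: certificates.** Define the average tangent gap
$$\Delta(\nu)=\int\big[f(x^*)-f(v)-\langle\nabla f(v),x^*-v\rangle\big]\,\mathrm d\nu(v)\ge0.$$
Let $\kappa=c/\log P$ with $c$ small. For $P^{-2}\le\mu\le3$, put $\tau=\kappa\mu/d$.

A *certificate at level $\mu$* consists of a known point $x_0\in\mathcal K$ and, for each sample, a matrix $D\succeq P^{-C}I$ and at most $T$ probed Gaussians $\nu_s=\mathcal N(x_s,\Omega_s)$. These have weights $w_s\ge0$ with $\sum w_s\le1$, and satisfy:

1. $\mathbf E[\mathcal N(x_0,D/4)f-f(x^*)]\le\mu$.
2. $\mathbf E\sum_sw_s\Delta(\nu_s)\le\mu$.
3. $\Omega_s\succeq D/4$ and $D^{-1}=dI+\tau^{-1}\sum_sw_sH_s$, where $H_s\succeq0$ is the posterior mean of $\nabla^2\nu_sf$ just after its probe.

Any $x_0\in\mathcal K$, with $D=I/d$ and no Gaussians, is a certificate at level 3. By Jensen's inequality, $x_0$ has expected error at most $\mu$. We will halve $\mu$ in a phase of $T$ rounds.

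Restart time at the beginning of the phase, and put $\delta_t=m_t-m_{t-1}$. Measure the movement of the posterior mean by
$$\mathcal I(\sigma)=\min_{\mathcal B\subseteq[T]}\Big\{|\mathcal B|+\log\det\Big(I+\sigma^2D^{-1}\sum_{t\notin\mathcal B}\delta_t\delta_t^\top\Big)\Big\}.$$

**Lemma 5.** *Given a certificate and $0<\sigma\le P^2$, probing at most $kT$ additional Gaussians per sample per round ensures $\mathbf E\,\mathcal I(\sigma)\lesssim\sigma d$. This holds whatever other queries are made.*

The lemma is proved in D.3. We run its probes for all $\sigma=2^j\lambda$ with $0\le j\le\lceil\log_2T\rceil$.

**Step 3: one phase.** From here to the end of D.2, $\nu_t$, $\Omega_t$, $H_t$ and $w_t$ refer to the new phase. Let $\tau'=\tau/2$ and $w_t=\lambda(1-\lambda)^{T-t}$.

The algorithm keeps only the laws of the following auxiliary variables. Take independent $X_0\sim\mathcal N(x_0,D/4)$, $Y_1\sim\mathcal N(x_0,I/d)$, $\xi_t\sim\mathcal N(0,I)$ and $\zeta_t\sim\mathcal N(0,1)$. Set $D_0=I/d$.

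> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Form the prediction $Y'_{t+1}=(1-\lambda)(Y_t+\sqrt\lambda D_{t-1}^{1/2}\xi_t)+\lambda m_{t-1}$.
> 2. In one round, probe the laws $\nu_t$ of $X_t=\frac18X_0+\frac78Y_t$ and $\nu'_{t+1}$ of $\frac18X_0+\frac78Y'_{t+1}$.
> 3. Set $H_t=\nabla^2\nu_t\hat f_t$ and $D_t^{-1}=D_{t-1}^{-1}+w_tH_t/\tau'$.
> 4. Set $Y_t^+=Y_t+\sqrt\lambda D_t^{1/2}\xi_t+\lambda\zeta_t\delta_t$ and $Y_{t+1}=(1-\lambda)Y_t^++\lambda m_t$.

The matrices $D_t$ decrease, and $(1-\lambda)^2(\frac13+\lambda)\ge\frac13$. Induction gives $\operatorname{Cov}Y_t\succeq D_{t-1}/3$. Hence the covariance $\Omega_t$ of $\nu_t$ satisfies
$$\Omega_t\succeq\tfrac14D_{t-1},\qquad\Omega_t\succeq c\Big(D+\lambda^2\sum_{s<t}(1-\lambda)^{2(t-s)}\delta_s\delta_s^\top\Big).\tag{3}$$
Lemma 1(a) gives $\|D_t^{-1}\|_{\rm op}\le d+2\|D_{t-1}^{-1}\|_{\rm op}^{1/2}/\tau'$. By induction, $\|D_t^{-1}\|_{\rm op}\le2d+16/\tau'^2\le P^C$.

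Put $a_t=\|I-D_{t-1}^{-1/2}D_tD_{t-1}^{-1/2}\|$. The matrix inside this norm lies between $0$ and $I$, so Lemma 2 yields
$$\sum_ta_t^2\le Cd\log P,\qquad\sum_tw_t\operatorname{tr}(D_tH_t)\le C\tau'd\log P.\tag{4}$$

**Step 4: the error recursion.** Let $e_t=\mathbf E[\nu_tf-f(x^*)]$. This is nonnegative, since the means form a point of $\mathcal K$. Define $e_t^+$ in the same way from $X_t^+=\frac18X_0+\frac78Y_t^+$.

Put $q_t=\min\{1,\lambda\|\delta_t\|_{\Omega_t^{-1}}\}$. Lemma 1(d) with $q=K$, followed by Lemma 1(c), gives
$$e_t^+\le e_t+C\lambda\,\mathbf E\big[\operatorname{tr}(D_tH_t)+q_t\|\delta_t\|\big]+\eta.$$
We have $X_{t+1}=(1-\lambda)X_t^++\frac\lambda8X_0+\frac{7\lambda}8m_t$. Apply the tangent of $f$ at $X_{t+1}$ to both sides, and bound it by $f$ at $X_t^+$ and $X_0$. This gives
$$e_{t+1}+\tfrac{7\lambda}8\mathbf E\Delta(\nu_{t+1})\le(1-\lambda)e_t^++\tfrac{\lambda\mu}8+\tfrac{7\lambda}8\mathbf E\langle\nabla\nu_{t+1}f,m_t-x^*\rangle.$$
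By (2), up to negligible errors, $\nabla\nu'_{t+1}f$ is known at time $t$ and $\nabla\nu_{t+1}f$ is known at time $t+1$. So Lemma 1(b) and (3) bound the last expectation by
$$\mathbf E\langle\nabla\nu'_{t+1}f-\nabla\nu_{t+1}f,\delta_{t+1}\rangle+\eta\le C\,\mathbf E\big[(q_t+\lambda a_t)\|\delta_{t+1}\|\big]+\eta.$$
Write $Q=\sum q_t^2$ and $R=\sum\|\delta_t\|^2$. Unroll the recursion, using (4) and the smallness of $\kappa$. The initial error and $w_1\Delta(\nu_1)$ contribute negligibly, because $(1-\lambda)^T\le P^{-A}$. We obtain
$$e_T+\tfrac78\mathbf E\sum_tw_t\Delta(\nu_t)\le\tfrac\mu4+C\lambda\,\mathbf E\big[(\sqrt Q+\lambda\sqrt{d\log P})\sqrt R\big]+\eta.\tag{5}$$

**Step 5: the rate.** Each term of $R$ is at most 4. After any stopping time, the remaining sum has conditional mean at most 1. Thus $\Pr(R>6j)\le2^{-j}$, and $R\le12K$ except with negligible probability.

Split the phase into $O(K)$ windows of length at most $1/\lambda$. On each window, apply (3) and Lemma 2 to the rounds outside the minimizing set $\mathcal B$. This gives $Q\le CK\,\mathcal I(\lambda)$, so $\mathbf EQ\lesssim\lambda d$.

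Moreover, $\sqrt Q>2^{-j}$ implies $\mathcal I(2^j\lambda)\ge c$, by $\Omega_t\succeq cD$. Hence $\Pr(\sqrt Q>2^{-j})\lesssim2^j\lambda d$. Summing over these scales, and using $\sqrt Q\le Q$ when $Q\ge1$, gives $\mathbf E\sqrt Q\lesssim\lambda d$. Together with Jensen's inequality,
$$\mathbf E\sqrt Q\lesssim\min\{\sqrt{\lambda d},\lambda d\}.$$
The right side of (5) is therefore at most $\mu/4+\varepsilon$, where
$$T^{-2}\le\varepsilon\lesssim\min\{d^{1/2}T^{-3/2},dT^{-2}\}.$$
If $\mu\ge8\varepsilon$, then the mean of $\nu_T$, the matrix $D_T$ and the pairs $(\nu_t,w_t)$ form a certificate at level $\mu/2$. After $O(\log P)$ phases, the error is at most $8\varepsilon$. Choosing $A$ large absorbs all negligible terms. ∎

### D.3 Proof of Lemma 5

Here $\nu_s$ and $w_s$ belong to the given certificate. Change coordinates by $D^{-1/2}$ and divide $f$ by $\tau$, keeping the same names. Now $f$ is $P^C$-Lipschitz, $\|x^*\|\le P^C$ and $\Omega_s\succeq I/4$. With $B=d\cdot D\preceq I$, the certificate and (2) give
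$$B+\sum_sw_s\nabla^2\nu_s\hat f_0=I+\eta,\qquad\mathbf E\sum_sw_s\Delta(\nu_s)\le d/\kappa.\tag{6}$$
We will move these Gaussians so that movement of $m_t$ uses up their tangent gap, which cannot become negative.

**Construction.** For $1\le l\le k$, let $\rho_l=10^{-5}P^{-A/k}k^{-5}K^{-1}l^2$. Then
$$(4\rho_k\sqrt K)^k(40k)^{5k/2}\le P^{-A}.\tag{7}$$
For a continuous martingale $N$ starting at zero, with $V=[N]$, define
$$\nu^l_{s,t}=\mathcal N(x_s+\rho_lN_t,\ \Omega_s-\rho_l^2V_t),$$
$$\Psi_t^{l,j}=\sum_sw_s\nabla^j\nu^l_{s,t}\hat f_{\lfloor t\rfloor},\qquad\tilde\Psi_t^{l,j}=\Psi_0^j+\rho_l\int_0^t\Psi^{l,j+1}\,\mathrm dN.$$
The initial value $\Psi_0^j$ does not depend on $l$. We determine $N$ by
$$\mathrm dp=\sigma\mathbf 1_{\rm active}\,\mathrm dm,\qquad S=[p],\qquad M=2B+4\sum_l\tilde\Psi^{l,2},$$
$$\mathrm dN=(I+SM)^{-1}\mathrm dp,\qquad\mathrm d\Theta=\operatorname{tr}\big((M^{-1}+S)^{-1}\mathrm dS\big),$$
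with $p_0=0$ and $\Theta_0=0$. The process is active except in two cases.

- It *pauses* for the rest of a round once $\Theta$ has increased by 1, or $N$ has moved distance 1, in that round.
- It *halts* permanently if $\lambda_{\min}(M)\le1$ or $\|V\|_{\rm op}\ge K$.

The coefficients are smooth up to these stopping times, so the system has a unique solution. All covariances stay above $I/8$. In round $r$, probe every $\nu^l_{s,r-1}$.

Since $M\succeq I$ while the process is active,
$$\mathrm d\Theta=\operatorname{tr}(M\,\mathrm d[N,p]),\qquad\operatorname{tr}\mathrm dV\le\mathrm d\Theta,\qquad\mathrm d\log\det(I+S)\le\mathrm d\Theta.\tag{8}$$

**(i) The probes keep the derivatives known.** Over two rounds, the mean and covariance of $\nu^l_{s,t}$ change by $h$ and $E$ with $\|h\|+\|E\|\le4\rho_k$. Differentiating along the segment between these parameters applies the operator $\langle h,\nabla\rangle+\frac12\langle E,\nabla^2\rangle$.

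Let $j\le k+2$. Expand $\nabla^j\nu^l_{s,r}(f-\hat f_{r-1})$ to order $k-1$ around $\nu^l_{s,\max(r-2,0)}$, which has been probed by time $r-1$. The Taylor polynomial is negligible by (2). The remainder involves derivatives of order at most $5k$, and is negligible by Lemma 1(a) and (7). The same holds with $\hat f_r$ in place of $\hat f_{r-1}$.

Within a round, Itô's formula gives $\mathrm d\Psi^{l,j}=\rho_l\Psi^{l,j+1}\mathrm dN$, because the decrease in covariance cancels the second-order term. Thus $\Psi-\tilde\Psi$ is the sum of the jumps at integer times, and
$$\sup_t\|\Psi_t^{l,j}-\tilde\Psi_t^{l,j}\|\ \text{ is negligible for }j\le k+2.\tag{9}$$

**(ii) The average curvature persists.** Any tensor-valued $L^2$ martingale $U$ satisfies
$$\mathbb E\Big\|\int_0^TU\,\mathrm dN\Big\|^2=\mathbb E\int_0^T\operatorname{tr}(U_t^\top U_t\,\mathrm dV_t)\le\mathbb E\operatorname{tr}(U_T^\top U_TV_T)\le K\,\mathbb E\|U_T\|^2.\tag{10}$$
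Here $U$ is viewed as a matrix acting on its last index, and we used $U_t^\top U_t\preceq\mathbb E[U_T^\top U_T\mid\mathcal F_t]$.

Set $\Pi^{k+2}=0$. For $j=k+1,\dots,2$, define $\Pi^j_t(\rho)=\Psi_0^j+\rho\int_0^t\Pi^{j+1}(\rho)\,\mathrm dN$. Then $\Pi_t^2$ is a polynomial in $\rho$ of degree less than $k$, and $\Pi_t^2(0)=\Psi_0^2$.

By (9) and (10), the martingales $U^j=\tilde\Psi^{l,j}-\Pi^j(\rho_l)$ satisfy
$$\|U_T^j\|_{L^2}\le\rho_l\sqrt K\,\|U_T^{j+1}\|_{L^2}+\eta.$$
Also $\|U_T^{k+2}\|_{L^2}\le P^C(40k)^{5k/2}$. After $k$ iterations, (7) and Doob's inequality show that $\sup_t\|U_t^2\|$ is negligible.

Convexity gives $\Psi_t^{l,2}\succeq0$. So Lemma 3 yields, uniformly in $t$,
$$\Psi_0^2=\sum_lc_l\Pi_t^2(\rho_l)\preceq2\sum_l\Psi_t^{l,2}+\eta I.$$
By (6) and (9), $M_t\succeq(2-\eta)I$. The first halting condition therefore has negligible probability.

**(iii) The covariance suffices.** Put $G=(I+SM)^{-1}S$. It is symmetric, and $0\preceq G\preceq M^{-1}\preceq I$. Let $\mathrm dZ=G\,\mathrm dM\,G$ and $[Z]=\int\mathrm dZ\,\mathrm dZ$. Itô's formula gives
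$$\mathrm dG=\mathrm dV-\mathrm dZ+G\,\mathrm dM\,G\,\mathrm dM\,G.$$
The last term dominates $\mathrm d[Z]$, because $G^2\preceq G$. Hence $V\preceq I+Z-[Z]$.

The second derivative of $\operatorname{tr}e^X$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^XH^2)$. So $\operatorname{tr}e^{Z-[Z]}$ is a nonnegative supermartingale starting at $d$. The second halting condition has probability at most $de^{1-K}$, which is negligible.

**(iv) The tangent gap bounds $\Theta$.** Put $\chi_f(v)=\langle\nabla f(v),v\rangle-f(v)$. For $\nu=\mathcal N(x,\Omega)$,
$$\Delta(\nu)=f(x^*)-\langle\nabla\nu f,x^*\rangle+\nu\chi_f,\qquad\nu\chi_f=\langle\nabla\nu f,x\rangle+\operatorname{tr}(\Omega\nabla^2\nu f)-\nu f.$$
The process $\nu^l_{s,t}\chi_{\hat f_{\lfloor t\rfloor}}$ is a martingale within each round. By (i), its jumps are negligible, as is the effect of replacing $\hat f$ by $f$ at times $0$ and $T$. Therefore
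$$0\le\mathbf E\sum_sw_s\Delta(\nu^l_{s,T})=\mathbf E\sum_sw_s\Delta(\nu_s)-\mathbf E\langle\tilde\Psi_T^{l,1}-\Psi_0^1,m_T\rangle+\eta.$$
The martingale $N$ moves only while active, so $\sigma\,\mathrm d[N,m]=\mathrm d[N,p]$. By (6),
$$\rho_l\,\mathbf E\int_0^T\operatorname{tr}(\Psi^{l,2}\,\mathrm d[N,p])\le\sigma d/\kappa+\eta.$$
Replacing $\Psi^{l,2}$ by $\tilde\Psi^{l,2}$ changes this negligibly, by (9) and Cauchy–Schwarz.

In the original coordinates $\|m_t\|\le1$, so $\mathbf E\|B^{1/2}p_T\|^2\le\sigma^2d$. Since $\mathbf E\|N_T\|^2\le dK$,
$$\mathbf E\int_0^T\operatorname{tr}(B\,\mathrm d[N,p])=\mathbf E\langle BN_T,p_T\rangle\le\sigma d\sqrt K.$$
Adding these bounds and using (8) gives $\mathbf E\Theta_T\lesssim\sigma d$.

**(v) $\Theta$ bounds the movement.** The number of paused rounds is at most $\Theta_T+\sum_r\|N_r-N_{r-1}\|^2$. By (8), its mean is at most $2\mathbf E\Theta_T$.

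Put $y_r=p_r-p_{r-1}$. Concavity of $\log\det$ gives
$$\log\det\Big(I+\sum_ry_ry_r^\top\Big)\le\log\det(I+S_T)+\sum_ry_r^\top(I+S_r)^{-1}y_r.$$
Within round $r$, the drift of $(p_t-p_{r-1})^\top(I+S_t)^{-1}(p_t-p_{r-1})$ is at most $\mathrm d\log\det(I+S_t)$. By (8), the right side above has mean at most $2\mathbf E\Theta_T$.

If the process never halts, then $y_r=\sigma\delta_r$ in every unpaused round. Take $\mathcal B$ to be the set of paused rounds. Since $\mathcal I(\sigma)\le T$ always,
$$\mathbf E\,\mathcal I(\sigma)\le4\mathbf E\Theta_T+T\Pr(\text{halt})\lesssim\sigma d.\qquad∎$$

## E Proofs of Applications

**Proof of Corollary 2.** Let $\hat w$ realize the output of Theorem 3. Its expected excess risk is at most the optimization error plus $\mathbb E\sup_w(F-F_S)(w)$. Symmetrization contributes a factor 2. Maurer's inequality [15] bounds the Rademacher average of 1-Lipschitz functions of the embeddings by $\sqrt2\,\mathfrak R_n$. For the linear class,
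$$\mathfrak R_n=\frac1n\mathbb E\Big\|\sum_i\varepsilon_i\phi(z_i)^\top\Big\|\le\sqrt{d/n}.$$
Solving for $T$ finishes the proof. ∎

## F Key Challenges and Technical Tools

**(1) Upper bound.** Several ingredients are borrowed. The Bayesian reduction follows [16], and acceleration by predicted gradients follows [17]. Mixing with a fixed random point is the kernel idea of [18]. The log-determinant potential is that of Online Newton Step [19].

The new ingredient is Lemma 5. Its difficulty is that moving a Gaussian can destroy the curvature needed to charge further movement. We move it in the manner of stochastic localization [20], at $k$ speeds at once. Polynomial extrapolation, inspired by Pisier's bound on the Rademacher projection [21], then shows that curvature survives on average over the speeds. Part (iii) uses the trace-exponential method of [22].

**(2) Lower bounds.** Theorem 2 adapts Nemirovski's chain [10] and the wall of [11]. Distributing one chain over coupled samples, with a wall whose weight decreases along each segment, extends the hardness from $T\approx\sqrt d$ to $T\approx d$. Theorem 1 uses hashing so that a fractional solution can conceal only $O(1/T)$ additional wrong-pointer mass per step.
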